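\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sig}{\mathcal{L}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\HE}{\mathit{HE}}

\title{A Short Proof of the Countermodel Characterization\\
of Relativized Hyperequivalence\\ in Answer-Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relativized hyperequivalence is a family of equivalence notions in Answer-Set
Programming that includes strong and uniform equivalence. Fink characterized it,
for possibly infinite theories, by a selection of models and countermodels in
the logic of Here-and-There (HT). We give a short proof of this theorem. The key
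observation is that a pair $(X,Y)$ is selected exactly when $Y$ is an answer set
of the theory joined with a unary program that depends only on the pair and the
alphabets. This yields one direction at once, and a single monotonicity lemma
yields the other. The characterization of uniform equivalence by there-closed
countermodels is a special case. The argument also covers first-order theories,
where, as in the original definition, the added theories may use new object
constants.

\medskip\noindent
\textsc{Keywords}: answer-set programming, uniform equivalence, relativized
equivalence, logic of here-and-there.
\end{abstract}

\section{Introduction}

In Answer-Set Programming (ASP), two programs with the same answer sets may
behave differently once further rules are added. Replacing one by the other is
therefore justified only relative to a class of admissible additions, or
\emph{contexts}. Arbitrary contexts give strong equivalence (Lifschitz et al.\
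2001), and sets of facts give uniform equivalence (Eiter and Fink 2003).
Woltran (2008) unified the two by prescribing one alphabet for the heads of
context rules and another for their bodies. The resulting notion is known as
\emph{relativized hyperequivalence} (Truszczy\'nski and Woltran 2009).

Woltran's characterization concerns finite programs and selects maximal models.
For infinite programs such selections fail, already in the case of uniform
equivalence (Eiter et al.\ 2007). Fink (2008; 2011) overcame this with closure
conditions on countermodels in the logic of Here-and-There (HT). The main result
of Fink (2011), its Theorem~4, says that two propositional theories are
relativized hyperequivalent iff they have the same \emph{hyperequivalence
interpretations}. It includes that article's characterization of uniform
equivalence (Theorem~1). First-order versions are stated there as Theorems~8
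and~5, with proofs deferred to a report (Fink 2009).

The published proof of the main result prepares two preservation properties by
four structural inductions. It then argues by contradiction in both directions.
Hyperequivalence interpretations are defined by two conditions, totality and
closure, and the only-if direction treats them in turn, with a different context
for each. In this article we show that the two conditions are best handled as
one. Our contributions are the following.

\begin{itemize}
\item We observe that totality and closure together quantify over exactly the
models of one unary context. Hyperequivalence interpretations are thus answer
sets under particular contexts, and equivalent theories must share them.
\item We obtain the converse from one short induction and a chain of inclusions.
No finiteness assumption is made. The proof covers a larger class of contexts
than the original statement, and containment as well as equivalence.
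\item We derive the uniform and the first-order characterizations from the same
argument.
\end{itemize}

The characterizations are Fink's. The order on interpretations and, up to a small
change, the unary contexts that we use are Woltran's. What is new is the
argument that connects them; Section~5 gives a detailed comparison. We rely on no
earlier result beyond elementary properties of HT.

Section~2 fixes the definitions. Section~3 proves the propositional theorem and
then discusses extended signatures and special cases. Section~4 treats
first-order theories, and Section~5 concludes.

\section{Preliminaries}

\subsection{Propositional Here-and-There}

A signature $\sig$ is a set of atoms, of any cardinality. Formulas are built from
atoms and $\bot$ with $\wedge$, $\vee$ and $\to$, and $\neg\phi$ stands for
$\phi\to\bot$. A theory is any set of formulas. A formula is \emph{factual} if
all its implications are negations.

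An \emph{HT-interpretation} is a pair $(X,Y)$ with $X\subseteq Y\subseteq\sig$.
It satisfies an atom $a$ iff $a\in X$, it does not satisfy $\bot$, and $\wedge$
and $\vee$ have their usual clauses. It satisfies $\phi\to\psi$ iff
$Y\models\phi\to\psi$ classically and, in addition, $(X,Y)\not\models\phi$ or
$(X,Y)\models\psi$. We use two standard facts: $(Y,Y)\models\phi$ iff
$Y\models\phi$, and $(X,Y)\models\neg\phi$ iff $Y\not\models\phi$.

A set $Y$ is an \emph{answer set} of a theory $\Gamma$, written
$Y\in\AS(\Gamma)$, if $(Y,Y)\models\Gamma$ and $(X,Y)\not\models\Gamma$ for every
proper subset $X$ of $Y$.

\subsection{Contexts and Notions of Equivalence}

Fix alphabets $A^+,A^-\subseteq\sig$ and put $A=A^+\cup A^-$. Until Section~3.3,
all theories, including contexts, are over $\sig$.

\begin{definition}\label{def:context}
\emph{Head formulas} $\eta$ and \emph{body formulas} $\beta$ are generated by
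\begin{align*}
\eta &::= a \mid \bot \mid \neg\psi \mid \eta\wedge\eta \mid \eta\vee\eta
  \mid \beta\to\eta,\\
\beta &::= b \mid \bot \mid \neg\psi \mid \beta\wedge\beta \mid \beta\vee\beta
  \mid \eta\to\beta,
\end{align*}
where $a\in A^+$, $b\in A^-$, and $\psi$ is any formula. A \emph{context} is a
set of head formulas. It is \emph{unary} if each member has the form $a$ or
$b\to a$, with $a\in A^+$ and $b\in A^-$.
\end{definition}

Fink (2011) calls $\Gamma_1$ and $\Gamma_2$ \emph{relativized hyperequivalent}
if $\AS(\Gamma_1\cup\Delta)=\AS(\Gamma_2\cup\Delta)$ for every
\emph{$A^+$-$A^-$-theory} $\Delta$. In such a theory, atoms occurring positively
belong to $A^+$ and atoms occurring negatively belong to $A^-$. Polarities are
assigned recursively, as spelled out in the proof of his Proposition~4. Members
of the theory are positive, and $\wedge$ and $\vee$ pass their polarities to
their arguments. Antecedents are negative and consequents are positive, and both
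sides of a negative implication have both polarities.

In particular, a consequent has every polarity of its implication, and an
antecedent has the opposite ones. Hence every $A^+$-$A^-$-theory is a context. So
is every \emph{extended} $A^+$-$A^-$-theory, which may also contain factual
formulas over $A^+$. Conversely, every unary context is an $A^+$-$A^-$-theory.

\subsection{Hyperequivalence Interpretations}

The following notions are from Fink (2011, Definitions~5, 8 and~9).

\begin{definition}\label{def:he}
The set $E_s(\Gamma)$ of \emph{equivalence interpretations} of $\Gamma$ consists
of the HT-interpretations $(Z,Y)$ such that $Y\models\Gamma$ and either $Z=Y$ or
$(Z,Y)\not\models\Gamma$. Given $\Gamma$ and $X\subseteq Y$,
\begin{itemize}
\item $(Y,Y)$ is \emph{$A^+$-total} if $(Z,Y)\in E_s(\Gamma)$ for all
$Z\subseteq Y$ with $Y\cap A^+\subseteq Z$;
\item $(X,Y)$ is \emph{$A^+$-closed} if $(Z,Y)\in E_s(\Gamma)$ for all
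$Z\subseteq Y$ with $X\cap A^+\subseteq Z$ and $Z\cap A^-\subseteq X$.
\end{itemize}
The \emph{hyperequivalence interpretations} of $\Gamma$ are the pairs
$(X\cap A,Y)$ such that $(Y,Y)$ is $A^+$-total and $(X,Y)$ is $A^+$-closed. We
write $\HE(\Gamma)$ for the set of them.
\end{definition}

\section{Relativized Hyperequivalence of Propositional Theories}

\subsection{Two Conditions as One Inclusion}

Answer sets and hyperequivalence interpretations are both defined by varying the
first component of a pair while the second stays fixed. Accordingly, let
\[
M_Y(\Gamma)=\{Z\subseteq Y\mid (Z,Y)\models\Gamma\},\qquad
E_Y(\Gamma)=\{Z\subseteq Y\mid (Z,Y)\in E_s(\Gamma)\}.
\]
We have $Y\in E_Y(\Gamma)$ iff $Y\models\Gamma$. In that case the other members
of $E_Y(\Gamma)$ are the proper subsets of $Y$ outside $M_Y(\Gamma)$. So for any
theories $\Gamma$ and $\Delta$, the definition of an answer set reads
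\begin{equation}\label{eq:as}
Y\in\AS(\Gamma\cup\Delta)\quad\text{iff}\quad
Y\in M_Y(\Delta)\subseteq E_Y(\Gamma).
\end{equation}

Following Woltran (2008), write $X\preceq Z$ if $X\cap A^+\subseteq Z$ and
$Z\cap A^-\subseteq X$. For $X\subseteq Y$ put
\[
U(X,Y)=\{Z\subseteq Y\mid X\preceq Z\ \text{ or }\ Y\preceq Z\}.
\]
This set contains $X$ and $Y$, and it depends on $X$ only through $X\cap A$. For
$Z\subseteq Y$, the relation $Y\preceq Z$ just says $Y\cap A^+\subseteq Z$. Thus
$U(X,Y)$ collects the sets $Z$ in the two items of Definition~\ref{def:he}, and
that definition reads
\begin{equation}\label{eq:he}
(X\cap A,Y)\in\HE(\Gamma)\quad\text{iff}\quad U(X,Y)\subseteq E_Y(\Gamma).
\end{equation}

\subsection{The Characterization}

In view of (\ref{eq:as}) and (\ref{eq:he}), it remains to compare the sets
$U(X,Y)$ with the sets $M_Y(\Delta)$. Each of the former is one of the latter.

\begin{lemma}\label{lem:test}
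For $X\subseteq Y$, the unary context
\[
T_{X,Y}=(X\cap A^+)\ \cup\
\{\,b\to a\mid b\in (Y\setminus X)\cap A^-,\ a\in Y\cap A^+\}
\]
satisfies $M_Y(T_{X,Y})=U(X,Y)$.
\end{lemma}

\begin{proof}
Let $Z\subseteq Y$. The facts hold at $(Z,Y)$ iff $X\cap A^+\subseteq Z$. The
implications are classically true in $Y$. So they all hold at $(Z,Y)$ iff $Z$
contains none of the atoms $b$ or all of the atoms $a$, that is, iff
$Z\cap A^-\subseteq X$ or $Y\cap A^+\subseteq Z$. Together with the facts, the
first alternative says $X\preceq Z$. The second says $Y\preceq Z$, and it implies
the facts.
\end{proof}

Call a family of subsets of $Y$ an \emph{up-set} if, along with any $X$, it
contains all $Z\subseteq Y$ with $X\preceq Z$. \emph{Down-sets} are defined
dually. Both kinds are closed under arbitrary unions and intersections, and
complementation in $2^Y$ exchanges them.

\begin{lemma}\label{lem:up}
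For every context $\Delta$, the family $M_Y(\Delta)$ is an up-set.
\end{lemma}

\begin{proof}
We show by simultaneous induction that $M_Y(\phi)$ is an up-set for head formulas
$\phi$ and a down-set for body formulas $\phi$. For atoms this is the definition
of $\preceq$. For $\bot$ and $\neg\psi$ the family is $\emptyset$ or $2^Y$.
Conjunction and disjunction give intersection and union. The family
$M_Y(\phi\to\psi)$ is empty or equals $(2^Y\setminus M_Y(\phi))\cup M_Y(\psi)$,
and in the grammar $\phi$ and $\psi$ are of opposite kinds. This completes the
induction. Finally, $M_Y(\Delta)$ is the intersection of the $M_Y(\phi)$ for
$\phi\in\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
For arbitrary propositional theories $\Gamma_1,\Gamma_2$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\AS(\Gamma_1\cup\Delta)\subseteq\AS(\Gamma_2\cup\Delta)$ for every
context $\Delta$;
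\item[(b)] $\AS(\Gamma_1\cup\Delta)\subseteq\AS(\Gamma_2\cup\Delta)$ for every
unary context $\Delta$;
\item[(c)] $\HE(\Gamma_1)\subseteq\HE(\Gamma_2)$.
\end{enumerate}
In particular, $\Gamma_1$ and $\Gamma_2$ are relativized hyperequivalent iff
$\HE(\Gamma_1)=\HE(\Gamma_2)$. The same holds if extended $A^+$-$A^-$-theories
are admitted as additions.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). By Lemma~\ref{lem:test}, (\ref{eq:as}) and
(\ref{eq:he}), every theory $\Gamma$ satisfies
\begin{equation}\label{eq:key}
(X\cap A,Y)\in\HE(\Gamma)\quad\text{iff}\quad Y\in\AS(\Gamma\cup T_{X,Y}).
\end{equation}
Hence (b) implies (c).

Assume (c), and let $\Delta$ be a context with $Y\in\AS(\Gamma_1\cup\Delta)$.
Take any $X\in M_Y(\Delta)$. The up-set $M_Y(\Delta)$ contains both $X$ and $Y$,
so by (\ref{eq:as}),
\[
U(X,Y)\subseteq M_Y(\Delta)\subseteq E_Y(\Gamma_1).
\]
By (\ref{eq:he}) and (c), $X\in U(X,Y)\subseteq E_Y(\Gamma_2)$. As $X$ was
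arbitrary, $Y\in M_Y(\Delta)\subseteq E_Y(\Gamma_2)$, which means
$Y\in\AS(\Gamma_2\cup\Delta)$. This proves (a).

The last two claims follow by symmetry, since the $A^+$-$A^-$-theories, extended
or not, lie between the unary contexts and all contexts.
\end{proof}

This proves Theorem~4 and Corollary~3 of Fink (2011).

\begin{example}
We use two programs from Woltran (2008),
\[
\Gamma_1=\{a\vee b,\ b\to a\},\qquad
\Gamma_2=\{\neg b\to a,\ \neg a\to b,\ b\to a\},
\]
with $A^+=\{b\}$, $A^-=\{a\}$ and $Y=\{a,b\}$. Here
$U(\emptyset,Y)=\{\emptyset,\{b\},Y\}=E_Y(\Gamma_1)$, while
$E_Y(\Gamma_2)=\{\{b\},Y\}$. So $(\emptyset,Y)$ belongs to $\HE(\Gamma_1)$ but
not to $\HE(\Gamma_2)$. Correspondingly, adding $T_{\emptyset,Y}=\{a\to b\}$
makes $Y$ an answer set of the first theory only.
\end{example}

\subsection{Extended Signatures and Special Cases}

So far, theories, contexts and interpretations have shared one signature, which
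may be as large as we like. One can also let contexts use new atoms while
computing $\HE$ over the signature of $\Gamma_1$ and $\Gamma_2$ alone. The next
result, related to Fink's totality-preserving restrictions, shows that this
changes nothing.

\begin{proposition}\label{prop:sig}
Let $\Gamma_1,\Gamma_2$ be over $\sig\subseteq\sig'$, and let
$A^+,A^-\subseteq\sig'$. Compute $\HE'$ over $\sig'$, and $\HE$ over $\sig$ with
the alphabets $A^+\cap\sig$ and $A^-\cap\sig$. Then
$\HE(\Gamma_1)\subseteq\HE(\Gamma_2)$ iff $\HE'(\Gamma_1)\subseteq\HE'(\Gamma_2)$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be over $\sig$. The members of $\HE(\Gamma)$ are the
$(X,Y)\in\HE'(\Gamma)$ with $Y\subseteq\sig$, which gives the if direction.

For the converse, write $Z^\circ=Z\cap\sig$. Since $\Gamma$ has the same truth
value at $(Z,Y)$ and at $(Z^\circ,Y^\circ)$, we have $Z\in E_Y(\Gamma)$ iff
$Z^\circ\in E_{Y^\circ}(\Gamma)$ and ($Z=Y$ or $Z^\circ\ne Y^\circ$). Moreover,
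$Z\mapsto Z^\circ$ maps $U(X,Y)$ onto $U(X^\circ,Y^\circ)$. Indeed, for
$W\in\{X,Y\}$, the relation $W\preceq Z$ implies $W^\circ\preceq Z^\circ$, and
$W^\circ\preceq V\subseteq Y^\circ$ implies $W\preceq V\cup(W\setminus\sig)$.

By (\ref{eq:he}), for $X\subseteq Y\cap A$ we therefore have
$(X,Y)\in\HE'(\Gamma)$ iff $(X^\circ,Y^\circ)\in\HE(\Gamma)$ and $Y$ is the only
$Z\in U(X,Y)$ with $Z^\circ=Y^\circ$. The last condition does not involve
$\Gamma$.
\end{proof}

Theories over $\sig$ are \emph{uniformly equivalent} if they have the same answer
sets after adding any factual theory over any $\sig'\supseteq\sig$. They are
\emph{strongly equivalent} if this holds for arbitrary added theories. Let
$C_u(\Gamma)$ be the set of pairs $(X,Y)$ over $\sig$ that are
\emph{there-closed} in the countermodels of $\Gamma$. This means that
$(Y,Y)\models\Gamma$, and $(Z,Y)\not\models\Gamma$ whenever
$X\subseteq Z\subsetneq Y$. The first claim below is Theorem~1 of Fink (2011).

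\begin{corollary}\label{cor:special}
Two propositional theories $\Gamma_1,\Gamma_2$ are uniformly equivalent iff
$C_u(\Gamma_1)=C_u(\Gamma_2)$, and strongly equivalent iff
$E_s(\Gamma_1)=E_s(\Gamma_2)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} over each $\sig'\supseteq\sig$, together with
Proposition~\ref{prop:sig}. For $A^+=\sig'$ and $A^-=\emptyset$, factual theories
are contexts and unary contexts are factual. Here
$U(X,Y)=\{Z\mid X\subseteq Z\subseteq Y\}$, so $\HE=C_u$. For $A^+=A^-=\sig'$,
every theory is a context and $U(X,Y)=\{X,Y\}$, so $\HE=E_s$.
\end{proof}

\section{Generalization to First-Order Theories}

\subsection{Quantified Here-and-There}

We use static quantified HT with decidable equality (Lifschitz et al.\ 2007;
Pearce and Valverde 2008). A signature $\sig$ now consists of function and
predicate symbols, and a theory is a set of sentences. Let $I$ interpret the
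function symbols on a universe $D$. Choose a new constant $c_d$ for each
$d\in D$, and extend $I$ by $c_d^I=d$. Let $B$ be the set of atoms
$p(c_{d_1},\dots,c_{d_n})$ with $p$ a predicate symbol of $\sig$.

A \emph{QHT-interpretation} is a triple $\langle I,X,Y\rangle$ with
$X\subseteq Y\subseteq B$. It satisfies $p(t_1,\dots,t_n)$ iff
$p(c_{t_1^I},\dots,c_{t_n^I})\in X$, and it satisfies $t_1=t_2$ iff
$t_1^I=t_2^I$. Connectives are evaluated as before, with the classical structure
$\langle I,Y\rangle$ in place of $Y$. The triple satisfies $\exists x\,\phi(x)$
iff it satisfies some $\phi(c_d)$. It satisfies $\forall x\,\phi(x)$ iff both it
and $\langle I,Y\rangle$ satisfy every $\phi(c_d)$. The two standard facts of
Section~2.1 remain true.

Let $L^+$ and $L^-$ be sets of predicate symbols, and let $A^+$ and $A^-$ consist
of the atoms in $B$ whose predicate is in $L^+$ and $L^-$, respectively. For fixed
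$I$, the definitions of answer sets, $E_s$, $C_u$ and $\HE$ apply as they stand,
with $B$ as the set of atoms. The first-order sets $\AS(\Gamma)$, $E_s(\Gamma)$,
$C_u(\Gamma)$ and $\HE(\Gamma)$ collect the results for all $D$ and $I$, each
tagged with its $I$.

In Definition~\ref{def:context}, let $a$ and $b$ range over atomic formulas with
predicate in $L^+$ and $L^-$, respectively. Add equalities to both kinds of
formulas, and close both under $\forall$ and $\exists$. A context is a set of head
formulas without free variables. As in Section~2.2, Fink's $L^+$-$L^-$-theories,
extended or not, lie between the ground unary contexts and all contexts. His
Definition~10 of relativized hyperequivalence lets these theories be over any
extension of $\sig$, and we use this freedom to name the elements of $D$.

\subsection{The Characterization}

\begin{theorem}\label{thm:fo}
For first-order theories $\Gamma_1,\Gamma_2$ over $\sig$, the following are
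equivalent:
\begin{enumerate}
\item[(a)] $\AS(\Gamma_1\cup\Delta)\subseteq\AS(\Gamma_2\cup\Delta)$ for every
context $\Delta$ over any $\sig'\supseteq\sig$;
\item[(b)] the same holds for every ground unary context over any extension of
$\sig$ by object constants;
\item[(c)] $\HE(\Gamma_1)\subseteq\HE(\Gamma_2)$, computed over $\sig$.
\end{enumerate}
In particular, $\Gamma_1$ and $\Gamma_2$ are relativized hyperequivalent with
respect to $L^+$ and $L^-$ iff $\HE(\Gamma_1)=\HE(\Gamma_2)$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Once the function symbols are interpreted,
(\ref{eq:as}) and (\ref{eq:he}) hold as before, since they only restate
definitions.

Assume (b), and fix $I$ and $X\subseteq Y\subseteq B$. Then $T_{X,Y}$ is a ground
unary context over $\sig$ extended by the constants $c_d$. Under the extension of
$I$, its atoms are evaluated propositionally, so Lemma~\ref{lem:test} and
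(\ref{eq:key}) hold. The new constants do not affect the satisfaction of
$\Gamma_1$ or $\Gamma_2$. This gives (c).

Assume (c), let $\Delta$ be a context over $\sig'$, and fix an interpretation
$I'$ of the function symbols of $\sig'$. Let $B'\supseteq B$ be its set of atoms.
The truth value of $\Gamma_i$ at $\langle I',Z,Y\rangle$ depends only on
$Z\cap B$, $Y\cap B$ and the restriction of $I'$ to $\sig$. This is all that the
proof of Proposition~\ref{prop:sig} uses, so the inclusion (c) also holds over
$\sig'$ at $I'$.

Lemma~\ref{lem:up} holds at $I'$ too, by induction on the number of connectives
and quantifiers in sentences that may contain the $c_d$. An atomic sentence
$p(t_1,\dots,t_n)$ behaves like an atom of $B'$ with predicate $p$. An equality
gives $\emptyset$ or $2^Y$. The family $M_Y(\exists x\,\phi(x))$ is the union of
the $M_Y(\phi(c_d))$, and $M_Y(\forall x\,\phi(x))$ is their intersection or
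empty. The remaining cases are unchanged. The step from (c) to (a) in
Theorem~\ref{thm:main} now applies word for word. The last claim follows by
symmetry.
\end{proof}

This proves Theorem~8 of Fink (2011). For his Theorem~5, let $L^+$ contain all
predicate symbols and let $L^-$ be empty. Factual sentences, which may contain
quantifiers, are then head formulas. Unary contexts are factual, and $\HE=C_u$ as
in Corollary~\ref{cor:special}. We obtain the following.

\begin{corollary}
Two first-order theories $\Gamma_1,\Gamma_2$ over $\sig$ have the same answer sets
under the addition of every factual theory over any $\sig'\supseteq\sig$ iff
$C_u(\Gamma_1)=C_u(\Gamma_2)$.
\end{corollary}

\section{Conclusion}

The closest earlier arguments are those of Woltran (2008) and Fink (2011). The
relation $\preceq$ is Woltran's Definition~5. Lemma~\ref{lem:up} corresponds to
his Lemma~2 for positive programs, to a lemma of Pearce and Valverde (2004) for
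factual formulas, and to Fink's Proposition~4 for theories. Fink's second
preservation property, his Proposition~5, is its instance $X=Y$. The context
$T_{X,Y}$ is a slight variant of the one in Woltran's Lemma~4, which Fink also
uses and which descends from the construction of Lifschitz et al.\ (2001).
Woltran's lemma already reduces containment of finite programs to unary contexts.
For uniform equivalence of possibly infinite programs, Eiter et al.\ (2007) gave
a criterion that compares the models of the two programs directly.

Woltran and Fink both start from a difference between two given theories and then
check that a context exposes it. Woltran does so through witnesses, which he then
converts into maximal models. Fink first transfers totality from one theory to
the other, and then closure. We instead compute the models of $T_{X,Y}$ once,
without reference to the theories under comparison. The resulting identity
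(\ref{eq:key}) makes witnesses, maximality and the separate treatment of totality
unnecessary.

The proof also explains the definition of hyperequivalence interpretations. Among
the contexts true at $(X,Y)$, the context $T_{X,Y}$ has the smallest family $M_Y$.
For any context $\Delta$ true in $Y$, the family $M_Y(\Delta)$ is a union of such
smallest families. Thus $\HE(\Gamma)$ records the answer sets of $\Gamma$ under
these basic contexts, and they determine its answer sets under all others. Since
the unions may be arbitrary, infinite theories and infinite domains need no
additional care.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Eiter, T. and Fink, M. 2003. Uniform equivalence of logic programs under
the stable model semantics. In \emph{Proc.\ ICLP 2003}, LNCS 2916. Springer.

\item Eiter, T., Fink, M., and Woltran, S. 2007. Semantical characterizations and
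complexity of equivalences in answer set programming. \emph{ACM Transactions on
Computational Logic} 8(3). arXiv:cs/0502078.

\item Fink, M. 2008. Equivalences in answer-set programming by countermodels in
the logic of here-and-there. In \emph{Proc.\ ICLP 2008}, LNCS 5366. Springer,
99--113.

\item Fink, M. 2009. On equivalences in answer-set programming by countermodels
in the logic of here-and-there. INFSYS Research Report 1843-09-05, Technische
Universit\"at Wien.

\item Fink, M. 2011. A general framework for equivalences in answer-set
programming by countermodels in the logic of here-and-there. \emph{Theory and
Practice of Logic Programming} 11(2--3). Numbering as in arXiv:1006.3021.

\item Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent logic
programs. \emph{ACM Transactions on Computational Logic} 2(4), 526--541.

\item Lifschitz, V., Pearce, D., and Valverde, A. 2007. A characterization of
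strong equivalence for logic programs with variables. In \emph{Proc.\ LPNMR
2007}, LNCS 4483. Springer.

\item Pearce, D. and Valverde, A. 2004. Uniform equivalence for equilibrium logic
and logic programs. In \emph{Proc.\ LPNMR 2004}, LNCS 2923. Springer.

\item Pearce, D. and Valverde, A. 2008. Quantified equilibrium logic and
foundations for answer set programs. In \emph{Proc.\ ICLP 2008}, LNCS 5366.
Springer.

\item Truszczy\'nski, M. and Woltran, S. 2009. Relativized hyperequivalence of
logic programs for modular programming. \emph{Theory and Practice of Logic
Programming} 9(6). arXiv:0907.4128.

\item Woltran, S. 2008. A common view on strong, uniform, and other notions of
equivalence in answer-set programming. \emph{Theory and Practice of Logic
Programming} 8(2), 217--234. Numbering as in arXiv:0712.0948.
\end{list}

\end{document}
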